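# TRADING OVERALL FOR WITHIN-TOP RANKING QUALITY: THE OPTIMAL SCORES ARE SINGULAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression score can be judged by its Spearman correlation with the outcome over all candidates, $\rho_S$, or over the candidates with the best outcomes, $W_T$. Each metric alone is maximised by a conditional mean rank. We ask which scores are optimal in between. In Gaussian regression whose mean and noise scale vary in independent directions, we prove that every Pareto-optimal scoring function other than the two extremes is singular: it has no ties, yet its gradient vanishes at almost every point where it exists. Any Lipschitz model that is not exactly optimal for one metric can therefore be beaten on both. When three regression functions of the outcome vary independently, the optimal ranks are differentiable almost everywhere with zero gradient, and their discontinuities are dense. We also determine how many score levels the trade-off needs. For any weighted sum of the two metrics and any distribution, $k$ levels lose at most a $Ck^{-3/2}$ fraction of the optimum, and the exponent is sharp. For $m$ outcome groups the sharp rate is $k^{-1-1/m}$.

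## 1 INTRODUCTION

A model that ranks stocks or compounds may order the whole pool well and still misorder the eventual winners. Anonymous (2027) measure the second property by $W_T$, the Spearman correlation within the true top-outcome group, and find that it can conflict with the overall correlation $\rho_S$. They propose choosing the model with the largest $W_T$ among those whose $\rho_S$ clears a floor. They also train with blended losses, and report that none of their configurations improves both metrics.

This leaves the target of such training unspecified. With the distribution known and all scores allowed, which score maximises $W_T$ above a floor on $\rho_S$? One might expect a smooth interpolation between the two single-metric optima, as happens for weighted sums of AUCs (Lukasik et al., 2025).

That expectation fails in very simple models. Let $X$ be uniform on the unit square and let $Y=X_1+(1+X_2)\varepsilon$ with standard normal noise. Both single-metric optima are real-analytic. For every floor strictly between their values of $\rho_S$, no optimal scoring function is Lipschitz on any ball, however small.

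Our contributions are:

- **A singularity theorem.** Every optimal compromise between $\rho_S$ and $W_T$ is singular, in heteroscedastic Gaussian regression and under a general rank condition (Theorem 1). The result covers the whole frontier apart from its ends, without assuming that the frontier is convex.
- **Simultaneous improvement.** In these settings, every Lipschitz network and every finite tree ensemble is strictly dominated in both metrics, unless it maximises one of them (Corollary 1).
- **A sharp resolution law.** Scores with $k$ levels approach the optimum of a weighted sum of $m$ within-group correlations at rate $k^{-1-1/m}$ (Theorem 2). The upper bound holds for every linear ordering problem of rank $2m$ (Corollary 2).

## 2 RELATED WORK

**Evaluation conditional on the outcome.** Lerch et al. (2017) show that evaluating forecasts only on extreme outcomes rewards distorted forecasts. El-Mhamdi and Hoang (2024) study Pearson correlation after selection on a noisy measure. Anonymous (2027) give conditions under which the conditional mean has $W_T\ge0$. These works do not describe the scores that best balance overall and within-top ranking.

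**Bayes-optimal ranking.** Uematsu and Lee (2015) show that, for pairwise costs of a product form, the optimal score is a ratio of conditional expectations. Our two extremes are instances of their formula. Lukasik et al. (2025) find a linear Bayes score for sums of AUCs and note that general multipartite costs have no tractable one. Theorem 1 describes what the optimum becomes when just two costs of product form are combined. Singh et al. (2026) show that scoring can miss a utility–fairness frontier because one score must serve many queries. Our obstruction occurs within a single population.

**Low-rank ordering and symplectic area.** Ordering problems with a skew-symmetric matrix of rank two can be solved by sorting (Rajkumar et al., 2021; Liu et al., 2026). Achab et al. (2018) study how to learn bucket approximations of rankings. For rank four and above, we know of no earlier bucket approximation rate better than the elementary $O(1/k)$.

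The objective we study also appears in Haim-Kislev's (2019) formula for the symplectic capacity of a polytope. Our Lemma 5 adapts two moves from that work: reversing a list of blocks, and merging equal velocities. The packing step in Lemma 6 is modelled on Macbeath-region arguments in convex geometry (Bárány and Larman, 1988).

## 3 PROBLEM FORMULATION

### 3.1 Scores and compromises

Let $Y$ be atomless, with uniform rank $V=F_Y(Y)$. Fix $q\in(0,1)$ and let $\mathcal T=\{V>1-q\}$. A *score* is a Borel function of the features $X$ and, optionally, an independent random seed. Ties are broken at random, so each score has a uniform rank $U$. Its two metrics are $\rho_S=\rho_S(U,Y)$ and $W_T=\rho_S(U,Y\mid\mathcal T)$. For tie-free scores these are the definitions of Anonymous (2027).

**Definition 1 (Compromise).** *A score is* efficient *if no score has both larger $\rho_S$ and larger $W_T$. It is a* compromise *if it is efficient and maximises neither metric.*

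### 3.2 Pairwise structure of the two metrics

Both metrics depend on three regression functions:
$$a(x)=E[V-1+q\mid X=x],\qquad p(x)=P(\mathcal T\mid X=x),\qquad b(x)=E[(V-1+q)_+\mid X=x].$$
Put $w=(a,p,b)$, $z=(1,a,p,b)$ and $Z=z(X)$. Define skew-symmetric forms on $\mathbb R^4$ by
$$\omega_1(z,z')=6(z_2z_1'-z_1z_2'),\qquad \omega_2(z,z')=6q^{-3}(z_4z_3'-z_3z_4').$$

**Proposition 1 (Pairwise Representation).** *With $(U',Z')$ an independent copy of $(U,Z)$,*
$$\rho_S=E[\mathbf 1\{U>U'\}\,\omega_1(Z,Z')],\qquad W_T=E[\mathbf 1\{U>U'\}\,\omega_2(Z,Z')].\tag{1}$$
*The score $a$ maximises $\rho_S$, and $b/p$ maximises $W_T$. The set of attainable pairs $(\rho_S,W_T)$ is compact. Proof: Appendix A.*

**Interpretation.** The quantity $\omega_i(z,z')$ is the gain in metric $i$ from placing $z$ above $z'$. The ratio $b/p$ is proportional to a candidate's expected within-top rank, given that it reaches the top. Its value where $p=0$ is irrelevant.

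## 4 WHERE AND WHY SMOOTH SCORES FAIL

### 4.1 Singularity theorem: what does a compromise look like?

Suppose that $X$ has a density that is positive on an open set $\Omega\subseteq\mathbb R^n$ and zero elsewhere. We consider two settings.

- **(G) Gaussian regression.** $Y=g(X)+s(X)\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$, the functions $g,s$ are $C^1$, and $\inf s>0$. The gradients $\nabla g,\nabla s$ are linearly independent almost everywhere.
- **(R) Full rank.** The map $w:\Omega\to\mathbb R^3$ is $C^1$, and its Jacobian has rank three almost everywhere.

For an example of (R), let three features be the logits of four consecutive outcome bands, with $Y$ uniform within each band and $\mathcal T$ the upper two. Then $w$ is an invertible affine function of the band probabilities.

**Theorem 1 (Singular Frontier).** *Assume (G) or (R).*

*(i) We have $\rho_S(b/p)<\rho_S(a)$. For each $\kappa$ strictly between these values, the problem of maximising $W_T$ subject to $\rho_S\ge\kappa$ has a solution, and every solution is a compromise.*

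*(ii) If $f(X)$ is a compromise, then $f(X)$ is atomless, and $\nabla f=0$ at almost every point where $f$ is differentiable. In particular, $f$ is not Lipschitz on any ball in $\Omega$.*

*(iii) Under (R), every compromise is deterministic. Its rank is $u(X)$ for a function $u$ that is differentiable almost everywhere, with $\nabla u=0$. If $f(X)$ is a compromise, then $f$ is not continuous on any ball in $\Omega$.*

The proof is in Appendices B–D.

**Corollary 1 (Simultaneous Improvement).** *Assume (G) or (R), and let $f$ be Lipschitz on some ball in $\Omega$. Under (R), continuity on some ball suffices. Unless $f(X)$ maximises $\rho_S$ or $W_T$, some deterministic tie-free score is strictly better in both.*

**Constant scale.** If $s$ is constant, the selected stochastic ordering proved by Anonymous (2027) makes $b/p$ non-decreasing in $g$. Since $a$ is also non-decreasing in $g$, the conditional mean maximises both metrics. An arbitrarily small variation of scale in a second direction creates a trade-off, and Theorem 1 applies to all of its compromises.

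### 4.2 The mechanism: indifference is not transitive

Candidates with nearly equal scores can be re-sorted without affecting any other pair. At an optimum, candidates on one score level must therefore be mutually indifferent under a weighted form $\omega=\lambda_1\omega_1+\lambda_2\omega_2$.

For a single metric, indifference means equal $a$ or equal $b/p$, so it holds along hypersurfaces. With two positive weights, the cyclic sum
$$\omega(z,z')+\omega(z',z'')+\omega(z'',z)$$
is a nonzero multiple of the signed area of the three candidates' triangle in the $(p,b)$-plane. Mutually indifferent candidates are confined to a line in $w$-space. Up to a null set of candidates, the score's level sets then have codimension at least two, which is incompatible with a nonzero gradient.

## 5 HOW MANY SCORE LEVELS DOES THE TRADE-OFF NEED?

A singular score has to be approximated, and the simplest approximation uses finitely many levels. We allow several outcome groups, since one may also monitor the bottom group or several top fractions.

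Let $\mathcal B_1,\dots,\mathcal B_m$ be events of positive probability determined by $Y$, with $\mathcal B_1$ the whole population. Let $V_i$ be the outcome rank within $\mathcal B_i$, and put $p_i=P(\mathcal B_i\mid X)$ and $b_i=E[V_i\mathbf 1_{\mathcal B_i}\mid X]$. For positive weights, define
$$J=\sum_{i=1}^m\lambda_i\,\rho_S(U,Y\mid\mathcal B_i).\tag{2}$$
Write $J^*$ for the maximum of $J$, and $J_k^*$ for its supremum over scores with at most $k$ values before tie-breaking.

**Theorem 2 (Resolution Law).** *There is a constant $C_m$, depending only on $m$, such that for every distribution, all weights and all $k\ge1$,*
$$J^*-J_k^*\le C_m\,J^*\,k^{-1-1/m}.\tag{3}$$
*If the law of $(b_1,p_2,b_2,\dots,p_m,b_m)$ on $\mathbb R^{2m-1}$ has a nonzero absolutely continuous part, then there is $c>0$ such that*
$$J^*-J_k^*\ge c\,k^{-1-1/m}\qquad\text{for all }k.\tag{4}$$

The proof is in Appendix E. Under (R), the loss for $\rho_S$ alone is of order $k^{-2}$. Giving $W_T$ any positive weight changes the order to exactly $k^{-3/2}$.

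*Intuition:* Cut an optimal order into short intervals. An interval whose candidates nearly lie in a hyperplane behaves like a problem of lower rank and can be subdivided cheaply. There cannot be many intervals of the other kind, because parts of them could then be merged and re-sorted at a profit.

**Corollary 2 (Low-Rank Linear Ordering).** *Let $M$ be a real skew-symmetric matrix of any size and of rank $2m>0$. Every order maximising $\sum_{i\text{ above }j}M_{ij}$ can be cut into at most $k$ consecutive blocks so that pairs within blocks contribute at most a $C_mk^{-1-1/m}$ fraction of the maximum.*

## 6 DISCUSSION

**Implications for practice.** In the settings of Theorem 1, no training loss whose population minimiser is Lipschitz attains a compromise. A curve traced by sweeping the weights of such a loss lies strictly inside the frontier, except where it maximises one metric.

**Limitations and future work.** These are population results. They do not say that the available improvement is large or can be learned from a given sample. Under (G), we prove that compromises exist only among possibly randomised scores. The vector $w$ then lies on a surface, so (3) applies but (4) does not, and the exact exponent in that case remains open. Theorem 2 concerns weighted objectives rather than floors. Finally, we break ties at random, whereas midrank correlation normalises tied scores differently.

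## 7 CONCLUSION

Overall and within-top rank correlation each have a simple Bayes score. In the settings studied here, every optimal compromise between them is singular, even when the data are analytic. Their weighted optimum can still be approximated with $k$ score levels, at the sharp worst-case rate $k^{-3/2}$.

## A PAIRWISE REPRESENTATION: PROOF

*Proof of Proposition 1.* Since $U$ and $V$ are uniform,
$$E[\mathbf 1\{U>U'\}(V-V')]=2E[UV]-\tfrac12=\rho_S/6.$$
Apply the same identity conditionally on $\mathcal T$, where the outcome rank is $(V-1+q)/q$. This gives
$$W_T=6q^{-3}E[\mathbf 1\{U>U'\}\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T'}(V-V')].$$
Conditioning on the features and seeds yields (1). Sorting by $a$ gives every pair its better orientation under $\omega_1$. Sorting by $b/p$ does the same under $\omega_2$.

The possible laws of $(Z,U)$ are exactly the couplings of the law of $Z$ with the uniform law, and these form a weakly compact set. The integrands in (1) are bounded and are continuous off the null set $\{U=U'\}$. Both metrics are therefore continuous on this set of couplings. ∎

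The same argument represents (2) in the form (1), with $Z=(p_1,b_1,\dots,p_m,b_m)$ and the nondegenerate form
$$\omega(Z,Z')=\sum_i6\lambda_iP(\mathcal B_i)^{-2}(b_ip_i'-p_ib_i').\tag{5}$$
It also shows that $J^*$ is attained.

We repeatedly use the following consequence of bilinearity. The *sum* of a block of candidates is $E[Z\mathbf 1_{\rm block}]$. If blocks with sums $y_1,\dots,y_k$ are stacked from bottom to top, and pairs within block $j$ contribute $J_j$, the total value is
$$\sum_jJ_j+\sum_{i<j}\omega(y_j,y_i).\tag{6}$$
A randomly ordered block has $J_j=0$. Reversing the list of blocks negates the second sum.

## B OPTIMALITY CONDITIONS ON THE FRONTIER

For a rank $U$, let $\gamma(t)=E[Z\mathbf 1\{U\le t\}]$, and let $\mu_t$ be the conditional law of $Z$ given $U=t$. The curve $\gamma$ is Lipschitz, and $\gamma_1(t)=t$.

**Lemma 1 (Two optimality conditions).** *If $U$ is efficient, there are $\lambda_1,\lambda_2\ge0$, not both zero, such that $\omega=\lambda_1\omega_1+\lambda_2\omega_2$ satisfies:*

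*(a) almost surely, $U$ maximises $t\mapsto\omega(Z,\gamma(t))$ on $[0,1]$;*

*(b) for almost every $t$, $\omega(z,z')=0$ for all $z,z'\in\operatorname{supp}\mu_t$.*

*Proof.* Write $\boldsymbol\omega=(\omega_1,\omega_2)$ and $\mathbf J=(\rho_S,W_T)$.

**Step 1: move a small fraction of candidates.** For any $[0,1]$-valued score $\tau$, put
$$\mathbf g(\tau)=E\,\boldsymbol\omega\big(Z,\gamma(\tau)-\gamma(U)\big).$$
These vectors form a set $\mathcal C$ that contains zero. It is convex, because we may randomise between two choices of $\tau$. Now replace $U$ by $\tau$ independently with probability $\epsilon$. Expanding (1) and using $\boldsymbol\omega(EZ,EZ)=0$ shows that $\mathbf J$ changes by
$$2\epsilon\,\mathbf g(\tau)+O(\epsilon^2).\tag{7}$$
The error constant depends only on $q$.

**Step 2: re-sort short intervals.** For $[0,1]$-valued Borel functions $\phi,\psi$ of $(Z,U)$, put
$$\zeta_\phi(t)=E[\phi Z\mid U=t],\qquad \boldsymbol\ell(\phi,\psi)=\int_0^1\boldsymbol\omega(\zeta_\phi(t),\zeta_\psi(t))\,dt.$$
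Let $\mathcal L\subseteq\mathbb R^2$ be the linear span of these vectors, and fix $\boldsymbol\ell\in\mathcal L$. By antisymmetry and scaling, there is $\theta>0$ such that
$$\theta\boldsymbol\ell=\sum_{i=1}^r\boldsymbol\ell(\phi_i,\psi_i),\qquad \sum_i(\phi_i+\psi_i)\le1.$$
Label each candidate $i^+$ with probability $\phi_i$, $i^-$ with probability $\psi_i$, and $0$ otherwise.

Cut $[0,1]$ into $k$ equal intervals. Split the candidates in each interval $I$ by a fair coin, and place one half above the other. Within each half, form $r+1$ blocks. Block $0$ holds label $0$, and block $i$ holds label $i^+$ above label $i^-$. Order candidates with the same label at random, and list the blocks in opposite orders in the two halves. The new rank $U_k$ satisfies $|U_k-U|\le1/k$.

The two halves have equal sums, so their interaction in (6) vanishes. Interactions between blocks cancel across the halves. Pairs within $I$ therefore contribute
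$$\tfrac12\sum_i\boldsymbol\omega\Big(\int_I\zeta_{\phi_i},\int_I\zeta_{\psi_i}\Big).$$
Let $E_k$ denote averaging over the $k$ intervals. Since $E_k\zeta\to\zeta$ in $L^1$ for bounded $\zeta$, these contributions total $\theta\boldsymbol\ell/(2k)+o(1/k)$.

Before re-sorting, the same pairs contributed
$$\sum_I\iint_{s<t,\ s,t\in I}\boldsymbol\omega(\gamma'(t),\gamma'(s))\,ds\,dt.$$
This expression vanishes if $\gamma'$ is replaced by $E_k\gamma'$. It is therefore $O(k^{-1}\|\gamma'-E_k\gamma'\|_1)=o(1/k)$.

**Step 3: separate.** Apply Step 1 to $U_k$ with $\epsilon=\theta/(4k)$. Passing from $U$ to $U_k$ changes $\mathbf g(\tau)$ by $O(1/k)$. The total change in $\mathbf J$ is thus
$$\frac{\theta}{2k}\big(\boldsymbol\ell+\mathbf g(\tau)\big)+o(1/k).$$
By efficiency, the convex set $\mathcal C+\mathcal L$ misses the open positive quadrant. Hence some nonzero $\lambda\ge0$ is nonpositive on $\mathcal C$ and vanishes on $\mathcal L$.

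Taking $\tau$ to be the least maximiser of $\omega(Z,\gamma(\cdot))$ gives (a). For (b), take $\phi=\mathbf 1\{Z\in D,\,U\le s\}$ and $\psi=\mathbf 1\{Z\in D'\}$, with $D,D'$ rational open boxes. Differentiating in $s$ shows that, for almost every $t$ and all such boxes,
$$\omega\Big(\int_Dz\,d\mu_t,\int_{D'}z\,d\mu_t\Big)=0.$$
Divide by the masses of the boxes and shrink them to two points of the support. ∎

**Lemma 2 (A vanishing weight).** *Assume $p(X)>0$ almost surely. If (a) holds with $\lambda_1=0$, then $U$ maximises $W_T$. If it holds with $\lambda_2=0$, then $U$ maximises $\rho_S$.*

*Proof.* In the first case, $U$ maximises $(b/p)\gamma_3(t)-\gamma_4(t)$. Adding the optimality inequalities of two candidates gives
$$(b/p-b'/p')\big(\gamma_3(U)-\gamma_3(U')\big)\ge0.$$
Since $\gamma_3$ is strictly increasing, $U$ sorts by $b/p$. In the second case, the same argument gives $(a-a')(U-U')\ge0$. ∎

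## C INDIFFERENCE SETS ARE THIN

A subspace is *isotropic* if $\omega$ vanishes on it. When $\lambda_1,\lambda_2>0$, the form is nondegenerate, so isotropic subspaces have dimension at most two. Each meets $\{z_1=1\}$ in at most a line. Write $\mathcal H^{n-1}$ for Hausdorff measure.

**Lemma 3 (Thin preimages).** *Assume (G) or (R), and let $\lambda_1,\lambda_2>0$. There is an open set $\Omega_0\subseteq\Omega$ of full measure such that*
$$\mathcal H^{n-1}\{x\in\Omega_0:z(x)\in S\}=0$$
*for every isotropic subspace $S$. Moreover, $p(X)>0$ almost surely, and $(a,b/p)(X)$ has a density.*

*Proof.* Under (R), take $\Omega_0$ to be the set where $w$ is a submersion. There, the preimage of a line is a manifold of dimension $n-2$. Preimages of null sets are null, so $w(X)$ has a density. This gives the remaining claims. Now assume (G).

**Step 1: coordinates.** Let $c$ be the outcome cutoff, and put $H(y)=F_Y(c+y)-1+q$. Since $\inf s>0$, the function $H$ has bounded derivatives of all orders. Also $H(0)=0$ and $\beta:=H'(0)>0$.

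Put $r=(g-c)/s$ and $\sigma=s$. With $\varphi,\Phi$ the standard normal density and distribution function,
$$a=\int_{\mathbb R}H(\sigma y)\varphi(y-r)\,dy,\qquad p=\Phi(r),\qquad b=\int_0^\infty H(\sigma y)\varphi(y-r)\,dy.$$
These functions are real-analytic for $\sigma>0$, being Gaussian smoothings of bounded functions. The displayed formulas are also smooth across $\sigma=0$, and give
$$a=\beta\sigma r+\sigma^2R_1,\qquad b=\beta\sigma\big(r\Phi(r)+\varphi(r)\big)+\sigma^2R_2\tag{8}$$
with $R_1,R_2$ smooth.

Rescale $\omega$ so that $\omega((0,\dot w),z)=\dot a+\Lambda(p\dot b-b\dot p)$, where $\Lambda>0$. Using subscripts for partial derivatives, define
$$P=\omega(z_\sigma,z),\qquad Q=\omega(z_r,z),\qquad \Theta=\det\big(w_r,\ w_\sigma,\ P^2w_{rr}-2PQ\,w_{r\sigma}+Q^2w_{\sigma\sigma}\big).$$

**Step 2: $\Theta$ is not identically zero.** Put $\varphi_0=\varphi(0)$. At $r=0$, equation (8) gives
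$$w_r=(\beta\sigma,\varphi_0,\beta\sigma/2)+O(\sigma^2),\qquad w_\sigma=(0,0,\beta\varphi_0)+O(\sigma),$$
$$w_{rr}=(0,0,\beta\varphi_0\sigma)+O(\sigma^2),\qquad w_{r\sigma}=(\beta,0,\beta/2)+O(\sigma).$$
Hence $P=P_0+O(\sigma)$ and $Q=Q_0\sigma+O(\sigma^2)$, where
$$P_0=\Lambda\beta\varphi_0/2>0,\qquad Q_0=\beta\Big[1+\Lambda\Big(\frac14-\frac1{2\pi}\Big)\Big]>0.$$
It follows that $\Theta(0,\sigma)=-2P_0Q_0\beta^2\varphi_0^2\,\sigma+O(\sigma^2)$. By analyticity, the zero set of $\Theta$ in $\{\sigma>0\}$ is null.

**Step 3: isolated preimages.** Suppose that $\Theta(\vartheta)\ne0$, and that distinct parameter pairs $\vartheta_j\to\vartheta$ satisfy $z(\vartheta_j)\in S$. Pass to a subsequence along which $(\vartheta_j-\vartheta)/|\vartheta_j-\vartheta|\to e$.

Since $\Theta(\vartheta)\ne0$, the vectors $w_r,w_\sigma$ are independent and $(P,Q)\ne0$. The points $w(\vartheta_j)$ lie on one line through $w(\vartheta)$, whose direction must be $Dw[e]$. Isotropy gives $\omega(Dz[e],z)=0$, so $e$ is parallel to $(P,-Q)$. The line lies in the tangent plane, so
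$$\det\big(w_r,w_\sigma,w(\vartheta_j)-w(\vartheta)\big)=0.$$
Dividing by $|\vartheta_j-\vartheta|^2$ and taking the limit gives $\det(w_r,w_\sigma,D^2w[e,e])=0$. This contradicts $\Theta(\vartheta)\ne0$.

Thus only countably many parameter pairs have both $\Theta\ne0$ and $z\in S$. Let $\Omega_0$ be the set where $x\mapsto(r,\sigma)$ is a submersion and $\Theta\ne0$. The required preimage is then a countable union of manifolds of dimension $n-2$.

Finally, $p=\Phi(r)>0$. The Jacobian determinant of $(a,b/p)$ in $(r,\sigma)$ equals $2\beta^2\varphi_0\sigma+O(\sigma^2)$ at $r=0$. By analyticity it is nonzero almost everywhere, so $(a,b/p)(X)$ has a density. ∎

## D SINGULARITY THEOREM: COMPLETE PROOF

### D.1 Existence of compromises

By Lemma 3, the scores $a$ and $b/p$ are tie-free and disagree on a set of pairs of positive probability. By (1), each gives the unique optimal order for its own metric. In particular, $\rho_S(b/p)<\rho_S(a)$.

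Compactness gives a solution of the constrained problem, and any solution is efficient. It cannot maximise $W_T$, because $b/p$ violates the floor. Suppose that it maximised $\rho_S$. The floor would then be slack, so the perturbations in (7) would be feasible for small $\epsilon$. This forces condition (a) for $\omega_2$. By Lemma 2 the solution would maximise $W_T$, a contradiction. This proves (i).

### D.2 Vanishing gradient

Let $U$ be a compromise. By Lemma 2, both weights in Lemma 1 are positive. Condition (b) says that $\operatorname{supp}\mu_t$ spans an isotropic subspace for all $t$ in a Borel set $T_0$ of full measure. By Lemma 3, for almost every $t$ the law of $X$ given $U=t$ is carried by an $\mathcal H^{n-1}$-null set.

Suppose that $U$ is the rank of $f(X)$. An atom of $f(X)$ would, after random tie-breaking, give an interval of $t$ on which this conditional law has a density. So $f(X)$ is atomless. Hence $U=\tilde u(X)$, where $\tilde u=\Gamma\circ f$ and $\Gamma$ is the continuous distribution function of $f(X)$. The set
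$$\Omega_1=\{x\in\Omega_0:\tilde u(x)\in T_0,\ z(x)\in\operatorname{supp}\mu_{\tilde u(x)}\}$$
has full measure, and it meets every level set of $f$ in an $\mathcal H^{n-1}$-null set.

The set where $f$ is differentiable is a countable union of measurable sets $D_i$ on which $f$ is Lipschitz (Federer, 1969, 3.1.8). A Lipschitz extension of $f|_{D_i}$ has gradient $\nabla f$ almost everywhere on $D_i$. The coarea formula (Federer, 1969, 3.2.11) therefore gives
$$\int_{D_i\cap\Omega_1}|\nabla f|\,dx=\int_{\mathbb R}\mathcal H^{n-1}\big(D_i\cap\Omega_1\cap f^{-1}(y)\big)\,dy=0.$$
If $f$ were Lipschitz on a ball, it would be differentiable almost everywhere there, hence constant, and $f(X)$ would have an atom. This proves (ii).

### D.3 Determinism and dense discontinuities

Assume (R), and let $U$ be a compromise.

**Step 1: a convex potential.** We use a convex potential, as in Brenier (1991). Put
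$$h(w)=\max_{t\in[0,1]}\omega\big((1,w),\gamma(t)\big),$$
and let $v(w)$ be the least maximiser. The affine function indexed by $t$ has slope $6\lambda_1t$ in the coordinate $a$. The maximiser is therefore unique wherever the convex function $h$ is differentiable. Since $w(X)$ has a density, condition (a) gives $U=v(w(X))$ almost surely.

Alexandrov's theorem states that, at almost every $w$, there is a matrix $M$ such that all subgradients at $w+e$ equal $\nabla h(w)+Me+o(|e|)$ (Villani, 2009, Theorem 14.25). Since $6\lambda_1v$ is a coordinate of a subgradient, $v$ is differentiable almost everywhere. So is $u=v\circ w$, and (ii) gives $\nabla u=0$ almost everywhere.

**Step 2: continuity would force planar levels.** Suppose that $U$ is the rank of $f(X)$ and that $f$ is continuous on a ball. Then $\tilde u=\Gamma\circ f$ is continuous there, and condition (a) extends from almost every point of the ball to every point.

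Choose a point of the ball where $w$ is a submersion. Composing $\tilde u$ with a local right inverse of $w$ gives a continuous choice of maximiser on a small ball $B\subset\mathbb R^3$. On this ball, the law of $w(X)$ is equivalent to Lebesgue measure.

A continuous choice of maximiser gives a continuous choice of subgradient. Hence $h$ is differentiable throughout $B$, the maximiser is unique, and $v$ is continuous on $B$. Each set $B\cap\{v=t\}$ is convex, being the zero set in $B$ of a nonnegative convex function. It is null because $U$ is atomless. It therefore lies in a plane, and $v$ is not constant.

**Step 3: planar levels contradict (b).** Choose $t_0<t_1$ and a thin cylinder $D\times[0,1]\subset B$, in affine coordinates $(y,s)$, with $v<t_0$ on its bottom and $v>t_1$ on its top. Here $D$ is a disc centred at zero.

For $t\in[t_0,t_1]$, every vertical segment meets $\{v=t\}$. Within the cylinder, this level set is therefore the graph of an affine function $\ell_t$ on $D$. For $t<t'$, the difference $\ell_{t'}-\ell_t$ is positive on $D$, so it is at most twice its value at zero. The points of the segment above $y$ with $t<v\le t'$ have length
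$$\ell_{t'}(y)-\ell_t(y)\le2\big(\ell_{t'}(0)-\ell_t(0)\big).$$

Consider the event that $w(X)$ is in the cylinder and $t_0<U<t_1$. It has positive probability. On it, the law of $(U,y)$ is absolutely continuous with respect to the product measure $d\ell_t(0)\otimes dy$. But (b) confines $y$, given $U=t\in T_0$, to a line. By Fubini's theorem the event has probability zero, a contradiction. This proves (iii). ∎

*Proof of Corollary 1.* By Theorem 1, $f(X)$ is not a compromise. If it maximises neither metric, some rank $U$ therefore beats it in both. Cut $U$ into $k$ equal intervals.

For atomless $X$, any randomised assignment to finitely many classes can be replaced by a deterministic one with the same class integrals of a given integrable vector function (Dvoretzky et al., 1951). Apply this to $z$. Stack the resulting classes and sort each by the first feature. By (6), both metrics differ from those of $U$ by $O(1/k)$. Take $k$ large. ∎

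## E RESOLUTION LAW: COMPLETE PROOF

### E.1 Populations and zonoids

Fix a skew form $\omega$ on $\mathbb R^d$. A *population* is a finite measure $\nu$ with bounded support. An *ordering* is a measure on pairs $(z,t)\in\mathbb R^d\times\mathbb R$ with first marginal $\nu$ and atomless second marginal. Its value is $\iint_{t>t'}\omega(z,z')$.

Let $A(\nu)$ be the supremum of these values. The *deficit* of an ordering is $A(\nu)$ minus its value. For an interval $I$ of positions, write $\nu_I$ for its population and $A(I)=A(\nu_I)$. We need three elementary facts.

- By (6) and block reversal, $A$ is nonnegative and superadditive, and hence monotone.
- Restricting an ordering to an interval cannot increase its deficit, since the interval can be re-sorted in place.
- An interval $I$ can be cut into at most $1+A(I)/\delta$ intervals with $A\le\delta$. Indeed, removing mass $e$ changes any value by $O(e)$, so $A$ is continuous in the endpoints. Repeatedly cut off an initial piece with $A=\delta$, and use superadditivity.

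Define the zonoid
$$K(\nu)=\Big\{\int\phi(z)\,z\,d\nu:|\phi|\le1\Big\}.$$
It is compact, convex and symmetric, with support function $e\mapsto\int|e\cdot z|\,d\nu$. It is therefore additive and monotone in $\nu$.

In Lemmas 4 and 6, $\omega$ is nondegenerate, $d=2m$, and vol is Lebesgue measure in a symplectic basis.

**Lemma 4 (Volume and rank).** *There is a constant $C$, depending only on $m$, such that:*

*(a) $(\operatorname{vol}K(\nu))^{1/m}\le CA(\nu)$;*

*(b) some skew form $\omega_0$ of rank at most $2m-2$ satisfies $\iint|\omega-\omega_0|\,d\nu\,d\nu\le C(\operatorname{vol}K(\nu))^{1/m}$;*

*(c) if $K(\nu)$ has interior, some Euclidean norm has unit ball $B\subseteq K(\nu)$ and satisfies $\int|z|\,d\nu\le C$.*

*Proof.* Put $K=K(\nu)$. If $K$ has no interior, then $\nu$ lives on a linear hyperplane. Part (a) is trivial, and composing $\omega$ with a projection onto that hyperplane gives (b).

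Otherwise, John's theorem provides a Euclidean norm with $B\subseteq K\subseteq\sqrt d\,B$. Every orthonormal coordinate then satisfies $\int|z_i|\,d\nu\le\sqrt d$, which gives (c). In a suitable orthonormal basis,
$$\omega(z,z')=\sum_{i=1}^m\sigma_i(z_{2i}z'_{2i-1}-z_{2i-1}z'_{2i}),\qquad \sigma_1\ge\dots\ge\sigma_m>0.$$
The volume of $K$ is comparable to $\prod_i\sigma_i$, with constants depending only on $m$. Dropping the last term has integrated error at most $2d\sigma_m$. This gives (b).

For (a), note that $\sigma_1\le\max_{K\times K}\omega$. Optimising one argument at a time shows that this maximum is attained by two $\pm1$-valued functions. Their signs split $\nu$ into four parts with sums $y_1,\dots,y_4$. Expanding gives $\sigma_1\le12\max_{i<j}|\omega(y_i,y_j)|$. By (6) and monotonicity, this is at most $12A(\nu)$. ∎

### E.2 Merging and packing

**Lemma 5 (Merging).** *Consider an ordering of $\nu$ with deficit at most $\Delta$, and disjoint intervals $I_1,\dots,I_r$. If subpopulations $\nu_j'\le\nu_{I_j}$ all have the same sum $y=\int z\,d\nu_j'$, then*
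$$A\Big(\sum_j\nu_j'\Big)\le\Delta+\sum_jA(I_j).$$

*Proof.* Replace the order within $I_j$ by two randomly ordered blocks, $\nu_j'$ and its complement, stacked so that their interaction is nonnegative. Altogether this loses at most $\sum_jA(I_j)$.

The blocks $\nu_j'$ occupy $r$ slots in the order of the remaining candidates. They do not interact with one another, since $\omega(y,y)=0$. Each block's interaction with the remaining candidates depends only on its slot. Move all of them to the best slot, which loses nothing.

The merged block has internal value zero, so re-sorting it gains arbitrarily close to $A(\sum_j\nu_j')$. The net gain cannot exceed $\Delta$. ∎

Put $\alpha_m=m/(2m+1)$.

**Lemma 6 (Packing).** *Consider an ordering of $\nu$ with deficit at most $L\delta$. Suppose that $N$ disjoint intervals each satisfy $A(I_j)\le\delta$ and $\operatorname{vol}K(\nu_{I_j})\ge(\eta\delta)^m$, where $\eta>0$. Then*
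$$N\le C_{m,L,\eta}\,(A(\nu)/\delta)^{\alpha_m}.$$

*Proof.* Assume $N\ge1$. The set
$$M_j=\Big\{\int\phi\,z\,d\nu_{I_j}:\tfrac14\le\phi\le\tfrac34\Big\}$$
is a translate of $\frac14K(\nu_{I_j})$.

Suppose that a point belongs to $r$ of these sets. We obtain $r$ subpopulations $\nu_j'\ge\frac14\nu_{I_j}$ with equal sums. The Brunn–Minkowski inequality says that $\operatorname{vol}^{1/(2m)}$ is superadditive under Minkowski addition, so
$$\Big(\operatorname{vol}K\Big(\sum_j\nu_j'\Big)\Big)^{1/m}\ge r^2\eta\delta/16.$$
Lemmas 4(a) and 5 bound the left side by $C(L+r)\delta$. Hence $r\le r_0$ for a constant $r_0=r_0(m,L,\eta)$.

Now use the norm of Lemma 4(c) for the whole population. At least $N/2$ of the intervals have $\int|z|\,d\nu_{I_j}\le2C/N$, and their sets $M_j$ lie in $(2C/N)B$. Comparing volumes gives
$$\frac N2\,4^{-2m}(\eta\delta)^m\le r_0\Big(\frac{2C}N\Big)^{2m}\operatorname{vol}B\le r_0\Big(\frac{2C}N\Big)^{2m}(CA(\nu))^m.$$
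Solving for $N$ proves the lemma. ∎

### E.3 Induction on the rank

**Proposition 2 (Partition of a near-optimal order).** *For each integer $m\ge0$ and each $L\ge0$, there is a constant $C(m,L)$ with the following property. Let $\omega$ have rank at most $2m$, let $\delta>0$, and consider an ordering of $\nu$ with deficit at most $L\delta$. It can be cut into at most*
$$C(m,L)\,(1+A(\nu)/\delta)^{\alpha_m}$$
*intervals, each with $A(I)\le\delta$.*

*Proof.* For $m=0$, one interval suffices. Let $m\ge1$. By induction we may assume that the rank is exactly $2m$. After passing to the quotient by the kernel of $\omega$, we may also assume that $d=2m$. Write $A=A(\nu)$, and let $N(\delta)$ be the least number of intervals needed.

Fix $R\ge2$, to be chosen below. Take a partition into $N(R\delta)$ intervals with $A(I)\le R\delta$. Call $I$ *flat* if $C(\operatorname{vol}K(\nu_I))^{1/m}\le\delta/2$, with $C$ from Lemma 4.

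**Step 1: flat intervals.** Lemma 4(b) gives a form $\omega_0$ of lower rank that changes the value of every ordering of every subpopulation of $I$ by at most $\delta/2$. Under $\omega_0$, the ordering of $I$ has deficit at most $(L+1)\delta$, and its optimum is at most $(R+\frac12)\delta$.

Apply the induction hypothesis at level $\delta/2$. It cuts $I$ into at most $C_1(2R+2)^{\alpha_{m-1}}$ pieces, where $C_1=C(m-1,2L+2)$. Each piece has optimum at most $\delta$ under $\omega$.

**Step 2: the other intervals.** Apply Lemma 6 at level $R\delta$, with $\eta=1/(2CR)$. The number of non-flat intervals is at most a constant times $(A/\delta)^{\alpha_m}$. Each can be cut into at most $R+1$ pieces with optimum at most $\delta$.

**Step 3: the recursion.** For some $C_2=C_2(m,L,R)$, we have shown that
$$N(\delta)\le C_1(2R+2)^{\alpha_{m-1}}N(R\delta)+C_2(A/\delta)^{\alpha_m}.$$
Since $\alpha_{m-1}<\alpha_m$, we can choose $R=R(m,L)$ so that the first coefficient is at most $\frac12R^{\alpha_m}$.

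If $\delta\ge A$, then $N(\delta)=1$. Otherwise put $n(\delta)=N(\delta)(\delta/A)^{\alpha_m}$, so that
$$n(\delta)\le\tfrac12n(R\delta)+C_2.$$
The deficit hypothesis persists when $\delta$ increases. We may therefore iterate until $R^j\delta\ge A$ for the first time, at which point $n(R^j\delta)\le R$. Thus $n(\delta)\le R+2C_2$. ∎

### E.4 Proof of Theorem 2 and Corollary 2

**Upper bound.** Use the form (5), and let $\nu$ be the law of $Z$, so that $A(\nu)=J^*$. We may assume $J^*>0$. Put $C'=2C(m,0)$.

For $k\ge C'$, apply Proposition 2 to an optimal ordering with $\delta=J^*(C'/k)^{2+1/m}$. This gives at most $k$ intervals. Making each interval one score level loses at most $k\delta$, by (6), which proves (3). For $k<C'$, a constant score loses exactly $J^*$, and enlarging $C_m$ covers this case.

**Lower bound.** By hypothesis, $\nu$ has a subpopulation of mass $e>0$ whose density on the hyperplane $\{z_1=1\}$ is bounded by some $\theta$. A score with $k$ levels splits this subpopulation into parts $\nu_j$ of masses $e_j$, each with density at most $\theta$. Below, the positive constants $c_i$ do not depend on $k$ or on the score.

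Fix $j$ with $e_j>0$. Then $K(\nu_j)$ has interior. Let $B$ be its ball from Lemma 4(c). By Markov's inequality, $(2C/e_j)B$ contains at least half the mass of $\nu_j$. Its section by $\{z_1=1\}$ therefore has $(2m-1)$-dimensional volume at least $e_j/(2\theta)$. It also contains the cone joining that section to the origin. Consequently,
$$\operatorname{vol}K(\nu_j)\ge\operatorname{vol}B\ge c_1e_j^{2m+1},$$
and Lemma 4(a) gives $A(\nu_j)\ge c_2e_j^{2+1/m}$.

Each score level is randomly ordered and can be re-sorted in place. By monotonicity of $A$ and Jensen's inequality, the score's deficit is at least
$$c_2\sum_je_j^{2+1/m}\ge c_2\,e^{2+1/m}\,k^{-1-1/m}.$$
This proves (4). ∎

*Proof of Corollary 2.* Let $\nu$ place unit mass on each standard basis vector, and let $\omega$ have matrix $M$. The value of any ordering of $\nu$ is an average of values of permutations, obtained by drawing each item's position independently. An optimal permutation, with each item spread over its own unit interval, therefore has deficit zero.

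Cut it into at most $\lfloor k/2\rfloor$ intervals as in the upper bound. Give each item that is split by a cut its own block. This leaves at most $k$ blocks. Every other block lies within one of the intervals, and single-item blocks contribute nothing, so the bound follows. Small $k$ is again covered by enlarging $C_m$. ∎
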